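# Stability Limits of Lazy Fully Probabilistic Design for Scalar-State Linear-Gaussian Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lazy fully probabilistic design learns a decision rule by a Bayes rule that weights each record by the ratio of an ideal density to the closed-loop density. Its authors left closed-loop stability as the major open problem. This paper settles it for linear-Gaussian systems with a scalar state, $m$ inputs, a Gaussian ideal, known unit variances and no forgetting. With the original weights, clipped or not, the state explodes with positive probability from every isotropic Gaussian prior. The weight is then allowed to be any fixed non-negative, non-decreasing function of the ratio. A function that stabilises the loop almost surely from all such priors and all initial states exists if and only if the ideal is exactly attainable and $m\le2$. In the other cases, one initial condition defeats all these functions with probability arbitrarily close to one.

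**Keywords:** decision making, lazy learning, weighted Bayes rule, closed-loop stability.

## 1 Introduction

A decision maker that learns in a closed loop generates its own data. A poor decision rule may thus produce data from which no better rule can be learnt. Fully probabilistic design (FPD, [6]) expresses the decision aim by an ideal probability density (pd) of the closed-loop behaviour. The *lazy FPD* studied by Kárný, Macek and Guy [7] avoids dynamic programming by fitting a closed-loop model to weighted past records. They divide the ideal pd by the actual closed-loop pd to get the weight. Under a boundedness assumption, they argue that learning then proceeds asymptotically as if the data came from the ideal loop. They single out stability as the main unsolved issue.

Weighted learning need not endanger stability: weighted least squares applied to the *system* supports stable adaptive control [3]. Sharp stability thresholds are known in non-linear adaptive control [4], and the safety of model-based FPD is studied in [2]. These works do not cover a rule fitted to its own weighted actions. The continuation [10] of the lazy FPD treats finite state sets and adds exploration, which it evaluates by simulation. Importance sampling offers natural repairs of the weights, notably clipping [5] and raising to a power [8]. Premature convergence of a sampler refitted to its own output is known from the cross-entropy method [1]. To my knowledge, no stability or instability theorem for the lazy FPD has been published.

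This paper determines how far a monotone transformation of the weights can go for scalar-state linear-Gaussian systems. Clipping and fixed powers always fail. For an attainable ideal and one or two inputs, a change of the very smallest weights gives almost sure stability. For three or more inputs, or an unattainable ideal, every transformation fails for some prior and initial state. The threshold comes from the local integrability of $|\zeta|^{-2}$, which also underlies Stein's phenomenon [9].

Section 2 specifies the loop, Section 3 poses the questions and Section 4 answers them. Section 5 gives an example and Section 6 concludes.

Throughout, $\mathsf N_z(\mu,v)$ is the normal pd of $z$ with mean $\mu$ and covariance $v$ times the unit matrix; $|\cdot|$ is the Euclidean norm; $1\{\cdot\}$ is an indicator; $\mathsf E_t$ and $\Pr_t$ are conditioned on the data up to time $t$; a.s. means almost surely.

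## 2 Lazy FPD of a Linear-Gaussian Loop

The state $x_t\in\mathbb R$ responds to the action $a_t\in\mathbb R^m$ according to
$$x_t=Ax_{t-1}+b\cdot a_t+e_t,\qquad b\ne0,$$
with independent standard normal $e_t$. Let $\mathsf F(x_t|a_t,x_{t-1})$ be the corresponding pd. The ideal pd is
$$\mathsf I(x_t,a_t|x_{t-1})=\mathsf N_{x_t}\big((A-\kappa)x_{t-1}+b\cdot a_t,1\big)\,\mathsf N_{a_t}(kx_{t-1},1).$$
The ideal gain $k\in\mathbb R^m$ is assumed to stabilise the system: $\rho=A+b\cdot k$ satisfies $|\rho|<1$. The ideal is *attainable* by a decision rule exactly when $\kappa=0$.

The parametric closed-loop models are
$$\mathsf M(x_t,a_t|x_{t-1},\theta)=\mathsf F(x_t|a_t,x_{t-1})\,\mathsf N_{a_t}(\theta x_{t-1},1),\qquad\theta\in\mathbb R^m.$$
For every $\kappa$, Bayesian learning from the ideal loop would select $\theta=k$. The setting is thus favourable: the response model is exact and the intended limit is stabilising.

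The prior is $\mathsf N_\theta(k+\delta_0,1/V_0)$ with $V_0>0$. At time $t$, the lazy FPD averages $\mathsf M$ over the current posterior to get the predictor $\mathsf C_t$, and samples $a_t$ from its marginal. It observes $x_t$ and multiplies the posterior by $\mathsf M^{W_t}$, where $W_t\ge0$ is the weight. Here $\mathsf C_t$ is also the true closed-loop pd, so the denominator of the weight needs no approximation.

The posterior after time $t$ is $\mathsf N_\theta(k+\delta_t,1/V_t)$. Take $x_0\neq0$; this loses nothing, as a zero state leaves the posterior unchanged and later states are a.s. non-zero. Write $a_t=(k+\zeta_t)x_{t-1}$. Gaussian conjugacy gives
$$\begin{aligned}
\zeta_t&=\delta_{t-1}+s_t\xi_t,& s_t^2&=x_{t-1}^{-2}+V_{t-1}^{-1},\\
x_t&=(\rho+b\cdot\zeta_t)x_{t-1}+e_t,\quad& V_t&=V_{t-1}+W_tx_{t-1}^2,\\
\delta_t&=\delta_{t-1}+\gamma_ts_t\xi_t,&\gamma_t&=W_tx_{t-1}^2/V_t\in[0,1),
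\end{aligned}\tag{1}$$
where the $\xi_t$ are standard normal in $\mathbb R^m$ and all noises are independent. The log-ratio $\ell_t=\ln(\mathsf C_t/\mathsf I)$ at the observed record satisfies
$$\begin{aligned}2\ell_t&=q_t^2-|\xi_t|^2-e_t^2-m\ln(1+x_{t-1}^2/V_{t-1}),\\ q_t&=\big(x_{t-1}^2|\zeta_t|^2+(\kappa x_{t-1}+e_t)^2\big)^{1/2}.\end{aligned}\tag{2}$$

## 3 Questions Connected with Stability

A *weighting* is a non-increasing function $w:\mathbb R\to[0,\infty)$, used as $W_t=w(\ell_t)$. It may be unbounded, discontinuous and tailored to the system. The choices of [7] are $e^{-\ell}$ and $\min(e^{-\ell},\overline W)$. A weighting is *stabilising* if, for every initial triple $(x_0,\delta_0,V_0)$,
$$\limsup_{n\to\infty}\frac1n\sum_{t=1}^nx_t^2<\infty\quad\text{a.s.}$$

The questions are: i) Are the original weightings stabilising? ii) When does any stabilising weighting exist? iii) Does it help to let the weight depend on the state as well?

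The following heuristic guides the proofs. For $\kappa=0$ and a large state $x$, a record adds about $x^2w(x^2|\zeta|^2/2)$ to the precision $V$. If $w$ decays much faster than $1/\ell$, learning stops as the state grows. If it decays much more slowly, the posterior freezes around its own poor actions. In between, the added precision is proportional to $|\zeta|^{-2}$. The rare good actions, with $\zeta\approx0$, then dominate only if this singularity is not integrable, that is, if $m\le2$.

## 4 Answers to the Questions

### 4.1 The Lower Bound

The main difficulty is that an irregular weighting can be highly selective at some scales of the state. The proof handles this by charging each record to an earlier one with at least the same weight.

**Proposition 1 (On Exponential Runaway)** *Fix $\delta^\circ\in\mathbb R^m$ and $\lambda$ with $1<\lambda<|\rho+b\cdot\delta^\circ|$.*

*(a) If $m\ge3$ or $\kappa\ne0$, there are $r,C>0$ such that, for every weighting and every initial triple with $|\delta_0-\delta^\circ|\le r$,*
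$$\Pr\big(|x_t|\ge\lambda^t|x_0|\text{ for all }t\big)\ge1-Cs_1,\qquad s_1=(x_0^{-2}+V_0^{-1})^{1/2}.\tag{3}$$

*For arbitrary $m$, $\kappa$ and $\varepsilon\in(0,1)$, with $C$ allowed to depend on $w$:*

*(b) the bound (3) holds if $w(\ell)=O(\ell^{-1-\varepsilon})$ as $\ell\to\infty$;*

*(c) it holds with $s_1^\varepsilon$ in place of $s_1$ if $1/w(\ell)=O(\ell^{1-\varepsilon})$ as $\ell\to\infty$.*

**Proof** The constant $C$ may change from line to line. By enlarging it, we may assume that $s_1$ is small, in particular that $|x_0|,V_0\ge1$. Choose $r$ and $\mu>\lambda$ so that $|\rho+b\cdot\delta|>\mu$ on the closed ball $B$ with centre $\delta^\circ$ and radius $2r$. As $|\rho|<1$, we have $d=\min_B|\delta|>0$. Let
$$T=\inf\{t:\ \delta_t\notin B\ \text{ or }\ |x_t|<\lambda^t|x_0|\}.$$
It suffices to bound $\Pr(T<\infty)$. All estimates concerning step $t$ are made on the event $\{t\le T\}$. It is known at time $t-1$, and on it $|x_{t-1}|\ge\lambda^{t-1}|x_0|$ and $s_t\le s_1$.

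*Step 1: growth of the state.* The factor $G_t=x_t/x_{t-1}$ is conditionally normal, with mean $\rho+b\cdot\delta_{t-1}$ and variance at most $(1+|b|^2)s_1^2$. For small $s_1$, therefore,
$$\mathsf E_{t-1}|G_t|^{-1/2}\le\mu^{-1/2},\quad \mathsf E_{t-1}|G_t|^{-3/4}\le C,\quad \Pr\nolimits_{t-1}(|G_t|<\lambda)\le Cs_1^2.\tag{4}$$
The event $\{T=t,\ |x_t|<\lambda^t|x_0|\}$ forces $|G_t|<\lambda$, so its probability is at most $Cs_1^2$. By Markov's inequality for $1\{t\le T\}|x_0/x_t|^{1/2}$, it is also at most $(\lambda/\mu)^{t/2}$. The geometric means of the two bounds sum over $t$ to at most $Cs_1$.

*Step 2: movement of the gain.* Put $\chi_t=1+|\xi_t|^2$ and
$$\Sigma_n=\mathsf E\sum_{t\le\min(T,n)}\gamma_tV_{t-1}^{-1/2}\chi_t<\infty.$$
By (1), $|\delta_t-\delta_{t-1}|\le|\xi_t|/|x_{t-1}|+\gamma_tV_{t-1}^{-1/2}\chi_t$. Leaving $B$ needs a displacement of at least $r$. With Step 1, this gives
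$$\Pr(T<\infty)\le Cs_1+r^{-1}\sup_n\Sigma_n.\tag{5}$$

*Step 3: good records are rare.* For any $y\ge0$ known at time $t-1$, we claim that
$$\mathsf E_{t-1}\big[\chi_t1\{2\ell_t\le y^2\}\big]\le Cz^p,\qquad z=\frac{1+y}{|x_{t-1}|},\tag{6}$$
with $p=5/6$ always and $p=5/2$ in case (a). Only small $z$ needs a proof.

First, $\mathsf E_{t-1}[\chi_t1\{|\zeta_t|\le h\}]\le Ch^m$ for $h\le d/2$. Indeed, on this ball $s_t|\xi_t|\ge d/2$. So $\chi_t$ times the conditional pd of $\zeta_t$ is at most $(2|\xi_t|/d)^m\chi_te^{-|\xi_t|^2/2}\le C$.

Next, the event $|\xi_t|^2+e_t^2>|x_{t-1}|^{1/3}$ contributes at most $C|x_{t-1}|^{-3}\le Cz^3$ to (6). Outside it, (2) and $2\ell_t\le y^2$ give $q_t\le y+C|x_{t-1}|^{1/6}$, and hence
$$\max(|\zeta_t|,|\kappa|)\le Cz^{5/6}.$$
This contributes at most $Cz^{5m/6}$. If $\kappa\ne0$, it is impossible for small $z$. Thus (6) holds.

*Step 4: case (a).* For $0\le i<T$, define
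$$R_i=\sum_{i<t\le T}(x_{t-1}/x_i)^2\,\chi_t\,1\{2\ell_t\le q_{i+1}^2\},\qquad Z_{i+1}=\frac{1+q_{i+1}}{|x_i|}.$$
Each conditional moment of $Z_{i+1}\le C(1+|\xi_{i+1}|+|e_{i+1}|)$ is bounded. The term $t=i+1$ of $R_i$ has conditional mean at most $1+m$. For $t\ge i+2$, (6) and then (4) bound the conditional mean of the term by
$$C\,\mathsf E_i\big[1\{t\le T\}Z_{i+1}^{5/2}|x_i/x_{t-1}|^{1/2}\big]\le C\mu^{-(t-i-2)/2}\,\mathsf E_i\big[Z_{i+1}^{5/2}|G_{i+1}|^{-1/2}\big].$$
The last expectation is bounded by Hölder's inequality and (4). Hence $\mathsf E_iR_i\le C$.

Now fix $t\le T$. If $\ell_t\le\ell_1$, then $2\ell_t\le q_1^2$, and we use $\gamma_tV_{t-1}^{-1/2}\le V_0^{-1/2}(x_{t-1}/x_0)^2$. Otherwise, let $i$ be the largest index below $t$ with $\ell_i\le\ell_t$. Then $2\ell_t\le2\ell_{i+1}\le q_{i+1}^2$, also when $i+1=t$. Monotonicity gives $W_t\le W_i$, and $V_i\le V_{t-1}\le V_t$, so
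$$\gamma_tV_{t-1}^{-1/2}\le\gamma_iV_i^{-1/2}\,G_i^2\,(x_{t-1}/x_i)^2.$$
Multiplying by $\chi_t$ and summing over $t$ yields
$$\begin{aligned}\Sigma_n&\le\mathsf E\Big[V_0^{-1/2}R_0+\sum_{1\le i<\min(T,n)}\gamma_iV_i^{-1/2}G_i^2R_i\Big]\\&\le CV_0^{-1/2}+C\,\mathsf E\sum_{1\le i<\min(T,n)}\gamma_iV_i^{-1/2}G_i^2.\end{aligned}$$
Here $G_i^2\le C(1+s_1^2\chi_i+\lambda^{-2i}e_i^2)$. Moreover, on every path,
$$\sum_i\gamma_iV_i^{-1/2}=\sum_i(V_i-V_{i-1})V_i^{-3/2}\le\int_{V_0}^\infty v^{-3/2}\,\mathrm dv=2V_0^{-1/2}.$$
Thus $\Sigma_n\le CV_0^{-1/2}+Cs_1^2\Sigma_n$, and $\Sigma_n\le Cs_1$ for small $s_1$. No constant has depended on $w$, so (5) proves (a).

*Step 5: cases (b) and (c).* In case (b), take $y=|x_{t-1}|^\beta$ with $1/(1+\varepsilon)<\beta<1$. Then
$$\gamma_t\le1\{2\ell_t\le y^2\}+C|x_{t-1}|^{2-2\beta(1+\varepsilon)}.$$
By (6), $\mathsf E_{t-1}[\gamma_t\chi_t]$ decays geometrically in $t$. Hence $\Sigma_n\le CV_0^{-1/2}$.

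In case (c), $V_t\ge w(q_t^2/2)x_{t-1}^2$ gives $V_t^{-1/2}\le CZ_t^{1-\varepsilon}|x_{t-1}|^{-\varepsilon}$. Using $\gamma_t\le1$, we get $\Sigma_n\le C(V_0^{-1/2}+|x_0|^{-\varepsilon})\le Cs_1^\varepsilon$. In both cases, (5) completes the proof. □

Proposition 1 starts from a confident, wrong prior. The learner can also reach such a belief by itself.

**Corollary 1 (Runaway from Every Prior)** *Let $w$ be continuous and positive, and let the assumption of (a), (b) or (c) hold. Then, for every initial triple and every $\lambda>1$,*
$$\Pr\big(\liminf_t\lambda^{-t}|x_t|>0\big)>0.$$
*For all $m$ and $\kappa$, this covers $e^{-\ell}$, $\min(e^{-\ell},\overline W)$ and their positive powers.*

**Proof** As $b\ne0$, a suitable $\delta^\circ$ exists. We give a finite noise sequence that leads to $\delta_t=\delta^\circ$ with $V_t$ and $|x_t|$ arbitrarily large.

Take $\xi_1=0$, and choose each $e_t$ so that $x_t=1$. For $t\ge2$, let $\xi_t$ be the unit vector pointing from $\delta_{t-1}$ to $\delta^\circ$. The $\ell_t$ stay bounded, so the weights lie between two positive constants. The step lengths $\gamma_ts_t$ are then at least $c/t$ for some $c>0$, and some step would reach or pass $\delta^\circ$. By continuity, that $\xi_t$ can be shortened so as to land on $\delta^\circ$. Continue with $\xi_t=0$ until $V_t$ is large, and make the last $e_t$ large.

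The final triple depends continuously on these noises, whose joint pd is positive. So a triple for which Proposition 1 gives a bound above $1/2$ is reached with positive probability. The Markov property finishes the proof. □

Both proofs also work with $2\ell_t$ replaced by $q_t^2$. They thus cover the un-normalised weights $W_t\propto\mathsf I$ of [7, 10].

### 4.2 A Stabilising Weighting for One or Two Inputs

Let $\kappa=0$. Consider one step from a triple $(x,\delta,V)$ and drop the time index. Formula (2) has the three equivalent forms
$$\begin{aligned}
2\ell+m\ln(1+x^2/V)&=x^2|\zeta|^2-\frac{x^2|\zeta-\delta|^2}{1+x^2/V}\\
&=x^2|\delta|^2+2x^2s\,\delta\cdot\xi+\frac{x^2}V|\xi|^2\\
&=\frac{x^4}{x^2+V}\Big|\zeta+\frac{V\delta}{x^2}\Big|^2-V|\delta|^2.
\end{aligned}\tag{7}$$
Define the mean step size $\Gamma=\mathsf E\gamma$ and the drift $D=\mathsf E[\gamma\,\delta\cdot(\delta-\zeta)]$. Neither depends on $A$, $b$ or $k$. Pairing $\xi$ with $-\xi$ in the second form of (7) gives
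$$D=-s\,\mathsf E[\gamma\,\delta\cdot\xi]=\frac s2\,\mathsf E\big[|\gamma(\xi)-\gamma(-\xi)|\,|\delta\cdot\xi|\big]\ge0.\tag{8}$$
Write $\Gamma_t,D_t$ for their values at step $t$. Let $Q_t=|\delta_t|^2+m/V_t$, the posterior mean of $|\theta-k|^2$.

**Lemma 1 (On the Posterior Error)** *If $w\le1$, then $\mathsf E_{t-1}Q_t\le Q_{t-1}-D_t$. Hence $Q_t$ converges and $\sum_tD_t<\infty$ a.s.*

**Proof** As $W\le1$, we have $\gamma\le x^2/(V+x^2)=1/(Vs^2)$. The increment of $Q$ is therefore
$$2\gamma s\,\delta\cdot\xi+\gamma^2s^2|\xi|^2-m\gamma/V\le2\gamma s\,\delta\cdot\xi+\gamma(|\xi|^2-m)/V.$$
Since $\zeta+V\delta/x^2=s(\xi+Vs\delta)$, (7) shows that $\gamma$ is a non-increasing function of $|\xi+Vs\delta|$. We use Gaussian integration by parts, as in [9]. The field $(\xi+Vs\delta)e^{-|\xi|^2/2}$ has non-negative flux out of any ball $U$ centred at $-Vs\delta$. Thus
$$\mathsf E\big[1\{\xi\in U\}\,(m-|\xi|^2-Vs\,\delta\cdot\xi)\big]\ge0,$$
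also for $U=\mathbb R^m$. Integrating over the level sets of $\gamma$ gives $\mathsf E[\gamma(|\xi|^2-m)]\le VD$. The mean increment is at most $-2D+D$. The rest is supermartingale convergence. □

It remains to make the drift comparable with the step size. Let $\mathcal W$ be the set of weightings with $w(\ell)=\min(1,e^{-\ell})$ for $\ell\le1$ and with $\ell w(\ell)$ non-increasing on $[1,\infty)$. For $j\ge1$, put
$$K_j=\{(x,\delta,V):\ x\ne0,\ 1/j\le|\delta|\le j,\ V\ge1\}.$$

**Lemma 2 (On Truncated Weightings)** *If $w\in\mathcal W$ vanishes for large $\ell$, then $\inf_{K_j}D/\Gamma>0$.*

**Proof** Put $g=\gamma V/x^2=W/(1+Wx^2/V)\le1$, so that $D/\Gamma=-s\,\mathsf E[g\,\delta\cdot\xi]/\mathsf Eg$. All estimates are uniform on $K_j$.

For small $|x|$, consider the set $\{|\xi|\le2,\ \delta\cdot\xi\ge|\delta|\}$, which has a fixed positive probability. On it, $\ell(\pm\xi)=\pm|x|\,\delta\cdot\xi+O(x^2)$. Hence $g(-\xi)-g(\xi)\ge c|x|$ for some $c>0$. As $s\ge1/|x|$, (8) bounds the ratio from below.

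For $|x|\to\infty$, a positive weight implies $\ell/x^2\le o(1)$. The first form of (7) gives $|\zeta|^2\le|\zeta-\delta|^2+o(1)$, that is, $\delta\cdot(\delta-\zeta)\ge|\delta|^2/2-o(1)$. So $D/\Gamma\ge1/(4j^2)$ for large $|x|$.

The remaining values of $(x,\delta,1/V)$, with $1/V=0$ included, form a compact set. On it, $\ell$ is a non-constant polynomial in $\xi$ and so has no atoms. Both expectations in the ratio are then continuous by dominated convergence. Moreover, $\ell$ is negative at $\zeta=0$ and unbounded above. It thus lies in $(0,1)$, where $w$ is positive and strictly decreasing, on a non-empty open set. Hence $\mathsf Eg>0$ and, by (8), the ratio is positive. Compactness completes the proof. □

A truncated weighting stops learning at large states, so a tail must be added. The next lemma is the only place where $m\le2$ is needed.

**Lemma 3 (On Small Tails)** *Let $m\le2$. Let $w_*\in\mathcal W$ vanish on $(y,\infty)$, $y\ge1$, and satisfy $D\ge2c\Gamma$ on $K_j$, where $0<c\le1/(2j^2)$. For each $\bar V$ there is $\eta>0$ with the following property. If $w\in\mathcal W$ equals $w_*$ on $(-\infty,y]$ and $\ell w(\ell)\le\eta$ for $\ell>y$, then $w$ satisfies $D\ge c\Gamma$ on $K_j\cap\{V\le\bar V\}$.*

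**Proof** Otherwise there is a sequence of weightings and triples with $\eta\to0$ and $D/\Gamma<c$. Along a subsequence, either $x$ is bounded or $|x|\to\infty$.

Let $x$ be bounded. Then $s|x|$ is bounded, and the second form of (7) gives
$$|g-g_*|\le\eta1\{\ell>1\}\le\eta|\ell|\le C\eta|x|(1+|\xi|^2).$$
So $s\,\mathsf E[g\,\delta\cdot\xi]$ and $\mathsf Eg$ differ by $O(\eta)$ from their values for $w_*$. Also, $\mathsf Eg_*$ is bounded away from zero: it is continuous and positive on the compact sets used above, and tends uniformly to one as $x\to0$. Hence $\liminf D/\Gamma\ge2c$, a contradiction.

Let $|x|\to\infty$, and regard $\ell$ and $\gamma$ as functions of $u=|\zeta+V\delta/x^2|$. By (7), $2\ell(u)=\alpha u^2-\beta$, with $\alpha/x^2\to1$ and $0\le\beta=o(x^2)$. Fix $0<h'<h<1$. Eventually, for all $u\in[h',h]$,
$$y<\ell(u)\le(u/h)^2\ell(h),\qquad w(\ell(u))x^2/V\le\eta x^2/\ell(u)\le1.$$
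As $\ell w(\ell)$ is non-increasing, it follows that
$$\gamma(u)\ge\frac{w(\ell(u))x^2}{2V}\ge\frac{h^2}{2u^2}\,\gamma(h).$$
Eventually $s^2\in[1/\bar V,2]$ as well. So $\mathsf Eu$ is bounded, and the pd of $\zeta+V\delta/x^2$ is bounded below on the unit ball. Consequently,
$$\Gamma\ge c'h^2\gamma(h)\int_{h'}^hu^{m-3}\,\mathrm du,$$
with $c'>0$ independent of $h$ and $h'$. For $m\le2$, the integral diverges as $h'\to0$. Hence $\gamma(h)/\Gamma\to0$ for each $h$.

Now $\mathsf E[\gamma u]\le h\Gamma+\gamma(h)\mathsf Eu$ shows that $\mathsf E[\gamma u]/\Gamma\to0$. Since $V\delta/x^2\to0$, also $\mathsf E[\gamma\zeta]/\Gamma\to0$. Thus $D/\Gamma=|\delta|^2+o(1)\ge2c+o(1)$, again a contradiction. □

**Proposition 2 (On a Stabilising Weighting)** *Let $m\le2$ and $y_1\ge1$. There is a weighting, equal to $\min(1,e^{-\ell})$ for $\ell\le y_1$, with the following property. For $\kappa=0$, all $A,b,k$ with $|\rho|<1$ and all initial triples, a.s.*
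$$V_t\to\infty,\qquad\delta_t\to0,\qquad\frac1n\sum_{t=1}^nx_t^2\to\frac{1+|b|^2}{1-\rho^2}.\tag{9}$$
*The last limit is the stationary state variance of the ideal loop.*

**Proof** *Step 1: construction.* Put $\eta_0=y_1e^{-y_1}$. Suppose that $w$ is defined on $(-\infty,y_j]$ and that its extension by zero lies in $\mathcal W$. Lemma 2 gives $c_j\in(0,1/(2j^2)]$ such that this extension has $D\ge2c_j\Gamma$ on $K_j$. Apply Lemma 3 with $\bar V_j=\exp(j/c_j)$ to get $\eta_j$, decreased if necessary so that $\eta_j\le\eta_{j-1}$. Set
$$w(\ell)=\eta_j/\ell\ \text{ on }(y_j,y_{j+1}],\qquad y_{j+1}=y_j+\exp\big(\lceil j/\eta_j\rceil^2\big).$$
The resulting $w$ lies in $\mathcal W$ and depends only on $m$ and $y_1$. With $H(\ell)=\ell w(\ell)\le1$, it satisfies
$$D\ge c_j\Gamma\ \text{ on }K_j\cap\{V\le\bar V_j\}\ \text{ for all }j,\qquad\sum_{t\ge1}H(e^{t^2})=\infty.\tag{10}$$
The series diverges because its first $\lceil j/\eta_j\rceil$ terms are each at least $\eta_j$.

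*Step 2: $V_t\to\infty$.* By Lemma 1, $\delta_t$ is a.s. bounded. Eventually $|\xi_t|,|e_t|\le t$, so (1) gives $\ln(1+|x_t|)=O(t\ln t)$.

Call $t$ *informative* if $|x_{t-1}|\ge1$ and $|\xi_t|\le1$. Given the data up to time $t-2$, the state $x_{t-1}$ is normal with variance at least one. So $t$ is informative with conditional probability bounded away from zero. By the strong law for bounded martingale differences, applied along even $t$, informative times have positive lower density.

At these times, (7) gives $\ell_t\le x_{t-1}^2|\zeta_t|^2/2\le Lx_{t-1}^2$ for a finite random $L\ge1$. For large informative $t$, therefore,
$$V_t-V_{t-1}\ge H(Lx_{t-1}^2)/L\ge H(e^{t^2})/L.$$
By summation by parts, a divergent series with non-increasing terms also diverges along a set of positive lower density. So (10) gives $V_t\to\infty$.

*Step 3: $\delta_t\to0$.* By Lemma 1, $|\delta_t|$ converges. Work on the event that its limit is positive.

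First, $\sup_t\gamma_t<1$. Otherwise, $W_tx_{t-1}^2/V_{t-1}\to\infty$ along a subsequence. Along it, $x_{t-1}^2/V_{t-1}\to\infty$ and $\ell_t/x_{t-1}^2\le1/(W_tx_{t-1}^2)\to0$. The first form of (7) gives $|\zeta_t|^2\le o(1)(1+|\zeta_t-\delta_{t-1}|^2)$, so $\zeta_t\to0$. Then $\delta_t=(1-\gamma_t)\delta_{t-1}+\gamma_t\zeta_t\to0$ along the subsequence, which is excluded.

Since $e^\gamma\le1+2\gamma$ on $[0,1]$, the process $\exp\sum_{t\le n}(\gamma_t-2\Gamma_t)$ is a supermartingale and is a.s. bounded. Combining this with $V_n/V_0=\prod_{t\le n}(1-\gamma_t)^{-1}$ gives a finite random $L'>0$ with
$$\ln V_n\le L'\Big(1+\sum_{t\le n}\Gamma_t\Big)\quad\text{for all }n.$$
There is a random $t_0$ such that $(x_{t-1},\delta_{t-1},V_{t-1})\in K_j$ for all $t>t_0$ and all large $j$. Let $n_j$ be the first $n$ with $V_n>\bar V_j$. By (10), for all large $j$,
$$\sum_tD_t\ge c_j\Big(\sum_{t\le n_j}\Gamma_t-t_0\Big)\ge\frac j{L'}-1-t_0.$$
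By Lemma 1, the event considered has probability zero.

*Step 4: the mean square.* Write $x_t=\rho x_{t-1}+\nu_t+p_t$. Here the $\nu_t=\operatorname{sign}(x_{t-1})\,b\cdot\xi_t+e_t$ are independent, centred and normal with variance $1+|b|^2$. By (1),
$$|p_t|\le|b|\big(|\delta_{t-1}|+V_{t-1}^{-1/2}|\xi_t|\big)|x_{t-1}|=o(1)\,(1+|\xi_t|)|x_{t-1}|.$$
Choose $\epsilon>0$ so that $\alpha_t=|\rho|+\epsilon(1+|\xi_t|)$ has $\mathsf E\alpha_t^2<1$. The recursion $\bar x_t=\alpha_t\bar x_{t-1}+|b||\xi_t|+|e_t|$ then has a stationary, ergodic, square-integrable solution, and $|x_t|\le\bar x_t+o(1)$. The ergodic theorem gives $n^{-1}\sum_{t\le n}p_t^2\to0$. As $|\rho|<1$, the sequence $x_t$ has the same limiting mean square as the autoregression driven by $\nu_t$ alone. This proves (9). □

**Corollary 2 (Exact Range of Stabilisation)** *For the loop of Section 2, a stabilising weighting exists if and only if $\kappa=0$ and $m\le2$.*

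**Proof** Sufficiency is Proposition 2. Necessity is Proposition 1(a) with $V_0$ and $|x_0|$ large. □

### 4.3 Weights Depending on the State

The restriction on $m$ disappears if the weight may depend on the state as well as on the ratio.

**Proposition 3 (On State-Dependent Weights)** *For $\kappa=0$, every $m$ and every initial triple, (9) holds a.s. with*
$$W_t=\begin{cases}\min(1,e^{-\ell_t})\,1\{\ell_t\le1\},&|x_{t-1}|\le3,\\ 1\{\ell_t\le x_{t-1}^2/\ln\ln|x_{t-1}|\},&|x_{t-1}|>3.\end{cases}$$

**Proof** Lemma 1 rests on a one-step inequality, so it still applies. The conclusion of Lemma 2 also persists. For $|x|\le3$ it is that lemma, and for large $|x|$ its proof used only $\ell/x^2\le o(1)$. In the intermediate range, $\{\xi:W=1\}$ is a ball or a half-space that is not symmetric about the origin. Thus (8) and compactness apply again.

Consider the event that $V_t$ is bounded. As in Step 2 above, the times with $|x_{t-1}|\ge1$ have positive lower density, and $|x_{t-1}|\le e^{t^2}$ eventually. At these times, $\delta_{t-1}$, $s_t$ and $1/s_t$ are bounded. So $|\zeta_t|^2\le1/\ln t$ has conditional probability at least $c(\ln t)^{-m/2}$, for a random $c>0$. By the conditional Borel–Cantelli lemma, this occurs at infinitely many of these times. For large $t$ it implies $\ell_t\le x_{t-1}^2/(2\ln t)$, and hence $V_t-V_{t-1}\ge1/e$. Thus $V_t\to\infty$ a.s.

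It follows that $\sum\gamma_t=\infty$, and the supermartingale of Step 3 gives $\sum\Gamma_t=\infty$. If $\lim|\delta_t|>0$, then $D_t/\Gamma_t$ is eventually bounded away from zero, contrary to Lemma 1. So $\delta_t\to0$, and Step 4 applies unchanged. □

## 5 Illustrative Example

Let $A=0$, $b=(1,0,\ldots,0)$, $k=0$ and $\kappa=0$. The next state is the first input plus noise, and the ideal asks for no feedback at all. Centre the prior on the correct gain and use the weight $\min(\mathsf I/\mathsf C_t,3)$ from the simulation in [7].

By Corollary 1, the state explodes with positive probability, even for $m=1$. For $m=1$, Proposition 2 gives a weighting that prevents this. A stabilising weighting still exists when one input without any effect on the state is added. With two such idle inputs, none exists. Every continuous positive weighting then fails even from the correctly centred prior.

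In this example, $\ln(\mathsf I/\mathsf M)=|\theta|^2x_{t-1}^2/2-x_{t-1}\,\theta\cdot a_t$ is unbounded. So Proposition 1 of [7], which assumes boundedness, is not contradicted. That paper also remarks that bounded second moments should suffice. Here, for each $\theta$, every moment is bounded along the ideal loop. Yet the posterior does not concentrate at $k$ on the runaway event, since Step 4 of Proposition 2 would then give a finite mean square. Moment bounds along the ideal loop are therefore insufficient.

## 6 Concluding Remarks

For the loop of Section 2, the three questions have the following answers. The original weightings are never stabilising. A monotone transformation of the ratio can repair them exactly when the ideal is attainable and there are at most two inputs. For an attainable ideal, dependence on the state removes the restriction on the number of inputs.

The weighting of Proposition 2 marks the boundary of what is possible and is not a practical recommendation. Its constants come from compactness arguments, no convergence rate is claimed, and any mismatch $\kappa\ne0$ destroys the guarantee. The failure probability in Corollary 1 may be very small for a good prior.

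**Open problems:** i) Find the corresponding criterion for vector states. ii) Decide whether forgetting, or learning the variance of the decision rule, changes the threshold. iii) Find state-dependent weights that are stabilising for unattainable ideals.
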